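# The price of nonconvexity for GDA-AM: tight iteration and table-size bounds at local minimax points

Claude

*Autonomous unpublished manuscript*

## Abstract

GDA-AM applies Anderson mixing to gradient descent ascent (GDA). It was proposed as a way to reach local minimax points, including those that are not Nash equilibria, but its linear rates were derived for convex-concave games. We determine what the method can achieve beyond them. Consider a quadratic game with a strict local minimax point, Hessian condition number $\kappa$, and $k$ directions of negative curvature for the minimizing player. Reducing the residual by a factor $\varepsilon$ takes $\Theta(\kappa(k+\log(1/\varepsilon)))$ iterations in the worst case, for both simultaneous and alternating updates. No other extrapolation of GDA does better. The table size needed for convergence under restarts is at most $2$ when $k=0$, and $\Theta(\kappa k)$ when $k\ge1$. Tables smaller by a constant factor fail on an open set of games and starting points. The upper bound is a new GMRES estimate for matrices with an indefinite symmetric part, and it is optimal up to constants among all randomized transpose-free solvers.

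## 1 Introduction

Gradient descent ascent is the simplest method for $\min_x\max_y f(x,y)$, and it may cycle or diverge. He et al. (2022) proposed GDA-AM, which treats a GDA step as a fixed-point map and extrapolates from a table of $p$ past iterates. They derived linear rates for bilinear games and for strongly-convex-strongly-concave quadratics.

Their motivation goes beyond these games. One of their opening examples is
$$f(x,y)=-3x^2-y^2+4xy. \tag{1}$$
The origin is a strict local minimax point, although $f$ is concave in $x$. Their baselines diverge here, while GDA-AM converges with $p=3$. Their Appendix C.4 argues that local minimax points are limit points of GDA-AM in general, but gives neither a rate nor a table size. This leaves a question open: *how many iterations, and how large a table, does GDA-AM need at a local minimax point?*

**Our contributions:** We answer both parts up to absolute constants for quadratic games. The answer depends on the number $k$ of negative eigenvalues of $\nabla^2_{xx}f$.

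- In dimension $d$, the worst-case iteration count is $\Theta(\min\{d,\ \kappa(k+\log(1/\varepsilon))\})$. On our hard games, no choice of mixing weights makes any progress for $\Omega(\kappa k)$ iterations.
- For $k\ge1$, the smallest table that guarantees convergence under restarts has size $\Theta(\min\{d,\kappa k\})$. One nonconvex direction already raises it from at most $2$ to $\Theta(\kappa)$.
- The upper bound holds for every invertible matrix whose symmetric part has at most $k$ negative eigenvalues. A matching lower bound holds for all randomized algorithms that access such a matrix only by multiplying it with vectors.

The closest earlier upper bound we know follows from Blechta (2021). It is $O(\kappa^2(k\log\kappa+\log(1/\varepsilon)))$ and needs the remaining curvatures to be bounded away from zero. Earlier lower bounds include $\Omega(\kappa\log(1/\varepsilon))$ for convex-concave games (Shugart & Altschuler, 2025) and $\Omega(d)$ for unrestricted matrices (Dereziński et al., 2026). Appendix A gives a fuller comparison.

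## 2 Preliminaries and background

### 2.1 Minimax optimization

Write $w=(x,y)\in\mathbb R^d$. We consider
$$f(x,y)=\tfrac12x^TBx+x^TAy-\tfrac12y^TCy+\text{linear terms},\qquad H=\nabla^2f=\begin{bmatrix}B&A\\A^T&-C\end{bmatrix}.$$

**Definition 1.** The class $\mathcal G(\mu,L,k)$ consists of the games such that

1. $C\succ0$ and $B+AC^{-1}A^T\succ0$;
2. the singular values of $H$ lie in $[\mu,L]$;
3. $B$ has at most $k$ negative eigenvalues.

We set $\kappa=L/\mu$. The first condition is the second-order sufficient condition for a local minimax point (Jin et al., 2020). For a quadratic game, it makes the stationary point $w^*$ the unique global minimax point.

### 2.2 Fixed-point iteration and Anderson mixing (AM)

One GDA step with step size $\eta$ is the map $g(w)=w-\eta\,r(w)$, where
$$r(w)=T(w-w^*),\qquad T=\begin{bmatrix}I&0\\hA^T&I\end{bmatrix}\begin{bmatrix}B&A\\-A^T&C\end{bmatrix}. \tag{2}$$
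We treat two schemes:

- **Simultaneous:** $h=0$, with any $\eta>0$.
- **Alternating:** $h=\eta$, with any $0<\eta\le2/L$. For bilinear games this contains the step-size range analyzed by He et al.

The residual norm $\|r(w)\|$ equals $\|\nabla f(w)\|$ in the first scheme. In the second, the two agree within a factor $1+\sqrt2$.

For affine $g$, AM finds the point $\bar w_j$ of least residual norm in the affine hull of $w_0,\dots,w_j$, and sets $w_{j+1}=g(\bar w_j)$. With table size $p$, it computes $\bar w_p$ and restarts there. This is the convention that corresponds to restarted GMRES. Theorem 4.5 also treats restarts from $g(\bar w_p)$.

**Definition 2.** An *extrapolation method* is any rule that produces points
$$w_t\in w_0+\operatorname{span}\{r(w_0),\dots,r(w_{t-1})\}.$$
The coefficients may depend on the game in any way.

This covers full, windowed, restarted, damped and regularized AM. For the simultaneous scheme it also covers momentum, extragradient and optimistic methods. Let $\mathcal P_t$ be the set of real polynomials of degree at most $t$ with $P(0)=1$. By induction, every extrapolation method satisfies
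$$w_t-w^*=P(T)(w_0-w^*),\qquad r(w_t)=P(T)\,r(w_0)\qquad\text{for some }P\in\mathcal P_t. \tag{3}$$

### 2.3 AM and GMRES

Let $r_0=r(w_0)$ and $\mathcal K_t=\operatorname{span}\{r_0,Tr_0,\dots,T^{t-1}r_0\}$. GMRES (Saad & Schultz, 1986) returns the point of $w_0+\mathcal K_t$ with the smallest residual $r_t$. Thus
$$\|r_t\|=\min_{P\in\mathcal P_t}\|P(T)r_0\|.$$

The point $\bar w_j$ equals the $j$th GMRES iterate until GMRES first takes a step with no progress. From then on, $\bar w_j$ stays fixed until the next restart (Walker & Ni, 2011; Potra & Engler, 2013). In particular, $\bar w_p$ is always a GMRES iterate of some index at most $p$.

Like He et al., we state convergence guarantees for the **GMRES form** of GDA-AM, in which $\bar w_j$ is the GMRES iterate.

Without restarts, the two forms agree for almost every game and start. Indeed, a step $j\le d$ with no progress forces $\det(K^TTK)=0$, where $K=[r_0,\dots,T^{j-1}r_0]$. This determinant is a polynomial in $(A,B,C,w_0-w^*)$. It is nonzero when $T$ is diagonal with distinct positive entries and $r_0$ has no zero entry.

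## 3 Games on which extrapolation stalls

### 3.1 A first example

The game (1) equals $x^2-(y-2x)^2$. We take $n$ games of this form with different slopes:
$$f(x,y)=\frac12\sum_{i=1}^n\big(x_i^2-(y_i-a_ix_i)^2\big),\qquad a_i=2\sin\frac{\theta_i}2,\qquad\theta_i=\frac{(2i-1)\pi}{2n}.$$
Then $\max_yf(x,y)=\frac12\|x\|^2$, and the Hessian has condition number at most $(2+\sqrt5)^2<18$.

For simultaneous GDA, the $i$th block of $T$ has eigenvalues $e^{\pm\mathrm i\theta_i}$. For the all-ones vector $\mathbf 1$,
$$\mathbf 1^TT^j\mathbf 1=2\sum_{i=1}^n\cos(j\theta_i)=0\qquad(1\le j\le2n-1).$$
The first equality holds blockwise for $j=0,1$, and then for all $j$ by Cayley–Hamilton. By (3), no extrapolation method started at $\mathbf 1$ gets closer to the solution in $d-1=2n-1$ iterations.

### 3.2 Making each nonconvex direction cost $\kappa$ iterations

The example uses a constant fraction of nonconvex coordinates. We now keep only $k$ such blocks and add strongly-convex-strongly-concave blocks, which prolong the stall.

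Assume $\kappa\ge48$. Rescale $f$, and $\eta$ inversely, so that
$$\mu=\tfrac16,\qquad L=2R,\qquad R=\kappa/12\ge4,\qquad 0\le h\le1/R.$$
We place the eigenvalues of $T$ on two circles,
$$\mathcal C_{\rm in}=\{|z|=1\},\qquad\mathcal C_{\rm out}=\{|z-R|=R-\tfrac12\}.$$

**Lemma 3.1 (Scalar games).** For each $\lambda\in\mathcal C_{\rm in}\cup\mathcal C_{\rm out}$ there is a game $\frac12bx^2+axy-\frac12cy^2$ in $\mathcal G(\mu,L,1)$ whose matrix (2), denoted $T_\lambda$, has eigenvalues $\lambda,\bar\lambda$. Its Hessian has singular values in the open interval $(\mu,L)$, and $b\ge\frac12$ if $\lambda\in\mathcal C_{\rm out}$. Moreover:

1. There is a unit vector $e_\lambda\in\mathbb R^2$ with $e_\lambda^TP(T_\lambda)e_\lambda=\operatorname{Re}P(\lambda)$ for all real polynomials $P$.
2. Let $v\in\mathbb C^2$ be any unit eigenvector for $\lambda$, and put $\hat e_\lambda=(\operatorname{Re}v,\operatorname{Im}v)\in\mathbb R^4$. Then $\|P(T_\lambda\oplus T_\lambda)\hat e_\lambda\|=|P(\lambda)|$ for all real polynomials $P$.

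**Lemma 3.2 (Positive quadrature).** Let $k\ge1$ and $1\le t\le\kappa k/480$. There are at most $t+1$ nodes $\lambda_i\in\mathcal C_{\rm in}\cup\mathcal C_{\rm out}$, all but at most $k$ of them on $\mathcal C_{\rm out}$, and weights $\omega_i>0$, such that
$$P(0)=\sum_i\omega_i\operatorname{Re}P(\lambda_i) \tag{4}$$
for every real polynomial $P$ of degree at most $t$.

The hard game is the direct sum of the scalar games at these nodes. The proofs of these lemmas and of the results below are in Appendix B.

## 4 Convergence results for GDA-AM

### 4.1 Upper bound

**Theorem 4.1 (GMRES with an indefinite symmetric part).** Let $T$ be a real invertible matrix with $\|T\|\|T^{-1}\|\le\chi$. Suppose $T+T^T$ has at most $k$ negative eigenvalues. Then, for every $r_0$ and every $t\ge1$,
$$\|r_t\|\le\exp\left(-\frac1{10}\Big(\frac{t-1}{\chi}-4k-2\Big)\right)\|r_0\|.$$

The theorem assumes nothing about diagonalizability, and the symmetric part may have any number of zero eigenvalues.

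**Corollary 4.2 (Simultaneous and alternating GDA-AM).** On $\mathcal G(\mu,L,k)$, Theorem 4.1 applies with $\chi=\kappa$ for the simultaneous scheme and $\chi=6\kappa$ for the alternating scheme. The GMRES form therefore reduces the residual by a factor $\varepsilon$ as soon as
$$t\ge1+\chi\big(4k+2+10\log(1/\varepsilon)\big).$$

### 4.2 Lower bounds

**Theorem 4.3 (Lower bounds for all extrapolation methods).** Let $\kappa\ge48$. Fix either scheme and its step size.

**(a)** If $1\le t\le\kappa k/480$, there are a game in $\mathcal G(\mu,L,k)$ of dimension at most $2t+2$ and a unit vector $e$ such that
$$e^TT^je=0\quad(1\le j\le t).$$
Hence $\|P(T)e\|\ge1$ for all $P\in\mathcal P_t$.

**(b)** For every $t\ge1$, there are a game in $\mathcal G(\mu,L,0)$ of dimension at most $4t+4$ and a unit vector $e$ such that
$$\|P(T)e\|\ge(1-6/\kappa)^t\quad\text{for all }P\in\mathcal P_t.$$

By (3), choosing $r(w_0)=e$ bounds the residual of every extrapolation method from below. Choosing $w_0-w^*=e$ does the same for its distance to the solution. The order of (b) is known for simultaneous methods (Ibrahim et al., 2020; Azizian et al., 2020). We include a proof that covers both schemes.

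**Corollary 4.4 (Iteration complexity).** Let $\kappa\ge48$, $d\ge2$ and $0<\varepsilon\le\frac12$. Over games in $\mathcal G(\mu,L,k)$ of dimension at most $d$, the worst-case number of iterations needed to reduce the residual by a factor $\varepsilon$ is
$$\Theta\big(\min\{d,\ \kappa(k+\log(1/\varepsilon))\}\big).$$
This holds for the GMRES form of GDA-AM and for the best extrapolation method, in either scheme. The constants are absolute.

### 4.3 Table size

**Theorem 4.5 (Table size under restarts).** Let $\kappa\ge48$. Fix either scheme and its step size, and let $\chi$ be as in Corollary 4.2.

**(a)** Let $p_*$ be the least table size for which the restarted GMRES form converges from every start, on every game in $\mathcal G(\mu,L,k)$ of dimension at most $d$. Then
$$p_*\le2\ \text{ if }k=0,\qquad p_*=\Theta(\min\{d,\kappa k\})\ \text{ if }k\ge1.$$
If $p\ge2+\chi(8k+4)$, each cycle multiplies the residual norm by at most $e^{-p/(20\chi)}$.

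**(b)** If $1\le p\le\kappa k/960$, there is a nonempty open set of pairs (game, start), with games in $\mathcal G(\mu,L,k)$, on which the residual norm at every restart exceeds half its initial value. This holds for both AM and its GMRES form.

**(c)** Suppose each cycle consists of $p$ GMRES steps followed by one GDA step. If $p+1\le\kappa\lfloor k/2\rfloor/480$, there are a game in $\mathcal G(\mu,L,k)$, a start $w_0\ne w^*$, and a number $\rho>1$ such that every cycle multiplies the residual norm by exactly $\rho$.

Part (b) shows that the failure survives small perturbations of the game and the start. Part (c) shows that adding a GDA step before each restart does not restore convergence. By scaling, all these starts can be taken arbitrarily close to $w^*$. Thus no fixed table size makes every strict local minimax point locally attracting, even when $\kappa=48$.

### 4.4 Black-box accelerators

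A general fixed-point accelerator may leave the span in Definition 2, or use randomness. For affine $g$, its evaluations amount to products $v\mapsto Tv$. If it does not know how $w$ splits into $x$ and $y$, this freedom does not help.

**Theorem 4.6 (Transpose-free complexity).** Let $\kappa\ge48$ and $0<\varepsilon\le\frac12$. Consider systems $Tw=b$, of arbitrary dimension, such that $\|T\|\|T^{-1}\|\le\kappa$ and $T+T^T$ has at most $k$ negative eigenvalues. A randomized algorithm receives $b$ and makes adaptive queries $v\mapsto Tv$. To find $w$ with $\|Tw-b\|\le\varepsilon\|b\|$ with probability at least $2/3$,
$$\Theta\big(\kappa(k+\log(1/\varepsilon))\big)$$
queries are necessary and sufficient in the worst case. The hard matrices come from simultaneous GDA on $\mathcal G(\mu,L,k)$, written in a random orthonormal basis.

### 4.5 Discussion of the rates

For strongly-convex-strongly-concave quadratics, He et al. use Elman's estimate, which needs a positive definite symmetric part and yields a quadratic dependence on the condition number. Corollary 4.2 has linear dependence and covers every quadratic game with a strict local minimax point. Corollary 4.4 shows that only the constants can be improved further.

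The lower bounds do not apply to all first-order methods. A method that knows the two players can flip the sign of the $y$-block and run MINRES on $H$. This takes $O(\kappa\log(1/\varepsilon))$ iterations for every $k$. The term $\kappa k$ is therefore the cost of viewing the game only through its GDA map. On convex-concave quadratics, the analogous loss is a constant factor (Shugart & Altschuler, 2025). At local minimax points it is a factor of order $1+k/\log(1/\varepsilon)$.

## 5 Conclusion

With a large enough table, the GMRES form of GDA-AM converges on every quadratic game with a strict local minimax point. In the worst case, each nonconvex direction costs $\Theta(\kappa)$ iterations and $\Theta(\kappa)$ table entries. We have not determined the sharp constants, the table size needed by a sliding window, or the effect of unequal step sizes and of alternating steps above $2/L$.

## Appendix A Related work

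**Local minimax points.** The game (1) appears in Wang et al. (2020). Plain GDA can be made to converge to strict local minimax points by separating the two step sizes (Jin et al., 2020; Li et al., 2022). GDA-AM instead keeps one step size and relies on extrapolation.

**GMRES upper bounds.** The estimates of Elman (1982) and Beckermann et al. (2005) need the origin to lie outside the numerical range. Crouzeix & Greenbaum (2019) remove a disk around the origin from the numerical range, and Chen & Greif (2025) treat saddle-point systems whose numerical range contains the origin. Removing a disk suffices when $k=0$, and we do not claim the order in that case as new. It gives no convergence once the remaining set surrounds the origin.

Embree (2023) assumes that the spectrum lies in the right half-plane. Chen et al. (2026) obtain the order $\theta^{-2}\kappa^{\pi/\theta}\log(1/\varepsilon)$ for spectra with an angular gap $\theta$, with further dependence on the eigenvector condition number. Theorem 4.1 needs neither assumption.

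Low-rank perturbations are studied by Nevanlinna (2003), Blechta (2021) and Carr et al. (2022). Blechta shows that if every GMRES step for $T_0$ contracts by a factor $M<1$, then for $T=T_0+N$,
$$\frac{\|r_t\|}{\|r_0\|}\le\prod_{j\le t}\big(M+(1+M)\|T^{-1}\|\sigma_j(N)\big).$$
If all but $k$ eigenvalues of the symmetric part are at least $\mu$, one can take $N$ of rank at most $k$ and $M=1-\Omega(\kappa^{-2})$. This gives the bound quoted in Section 1.

**Lower bounds.** Complete stagnation of GMRES on general matrices is classical (Nachtigal et al., 1992; Greenbaum et al., 1996). Section 3.1 adapts the classical spectrum on the unit circle to local minimax games. Embree (2003) exhibits starts from which restarted GMRES stagnates asymptotically. Lerman & Zhang (2026) use cosine moment conditions to find memory thresholds for windowed AM on contractions; our hard maps are not contractions. The random rotation in Theorem 4.6 follows the ideas of Chewi et al. (2024) and Dereziński et al. (2026).

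## Appendix B Theoretical results

### B.1 Difficulty of the analysis

At a local minimax point, the eigenvalues of $T$ can surround the origin, as in Section 3.1. The matrix can also be defective: for simultaneous GDA on (1), it is similar to a Jordan block. We therefore avoid polynomial approximation on a spectral set.

Instead, we write $T^{-1}$ in the basis of Walker & Zhou (1994). Each slow GMRES step contributes about $1/\chi$ or more to the superdiagonal of this matrix. A trace inequality then bounds the number of slow steps in terms of $k$.

### B.2 Proofs of the upper bounds

**Proof of Theorem 4.1.** Scale $T$ so that $U=T^{-1}$ has norm $1$. Then $\|T\|\le\chi$. We may assume $r_t\ne0$.

The vectors $r_0,Tr_0,\dots,T^tr_0$ are linearly independent. Otherwise a nonzero polynomial of degree at most $t$ annihilates $r_0$. Dividing it by a power of $z$ and normalizing gives $P\in\mathcal P_t$ with $P(T)r_0=0$, a contradiction.

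*Step 1: bases.* Let $u_1,\dots,u_t$ be the Gram–Schmidt orthonormalization of $Tr_0,\dots,T^tr_0$. Then $r_j$ is the component of $r_0$ orthogonal to $u_1,\dots,u_j$. Put $q_j=r_j/\|r_j\|$. For $1\le j\le t$ we have
$$q_{j-1}=c_ju_j+s_jq_j,\qquad s_j=\frac{\|r_j\|}{\|r_{j-1}\|}\in(0,1],\qquad c_j^2+s_j^2=1.$$
Since $c_j^2\le-\log s_j^2$,
$$\Gamma:=\sum_{j=1}^tc_j^2\le2\log\frac{\|r_0\|}{\|r_t\|}. \tag{5}$$

The vectors $u_1,\dots,u_{j-1},q_{j-1}$ form an orthonormal basis of $\mathcal K_j$. Hence
$$v_j=s_ju_j-c_jq_j$$
is a unit vector in $\mathcal K_{j+1}$ orthogonal to $\mathcal K_j$. Also $q_j=s_jq_{j-1}-c_jv_j$.

*Step 2: three diagonals.* Define $M_{ij}=u_i^TUu_j$ and $\alpha_j=q_{j-1}^TUu_j$. Since $Uu_j\in\mathcal K_j$, expanding it in the basis above gives
$$M_{jj}=\alpha_jc_j,\qquad M_{j+1,j}=\alpha_js_jc_{j+1}. \tag{6}$$

Now let $j<t$. Modulo $\mathcal K_j$, the vector $u_j$ equals $s_jv_j$ and is also a positive multiple of $T^jr_0$. So $v_j$ is a positive multiple of $T^jr_0$ modulo $\mathcal K_j$. It follows that
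$$Tv_j\in\gamma_ju_{j+1}+T\mathcal K_j\qquad\text{with }0<\gamma_j\le\|T\|\le\chi.$$
Apply $U$ and take the inner product with $v_j$. This gives
$$s_jM_{j,j+1}-c_j\alpha_{j+1}=v_j^TUu_{j+1}=1/\gamma_j\ge1/\chi.$$
Because $|M_{j,j+1}|\le1$ and $1-s_j\le c_j^2$,
$$M_{j,j+1}\ge1/\chi-|c_j\alpha_{j+1}|-c_j^2. \tag{7}$$

*Step 3: the numbers $\alpha_j$.* Put $\beta_j=\sum_{i\le j}(q_{j-1}^TUu_i)^2$. By Bessel's inequality, $\beta_j\le\|U^Tq_{j-1}\|^2\le1$.

For $i\le j$, the vector $Uu_i\in\mathcal K_j$ is orthogonal to $v_j$. Hence $q_j^TUu_i=s_j\,q_{j-1}^TUu_i$. Therefore $\beta_1=\alpha_1^2$ and $\beta_{j+1}=s_j^2\beta_j+\alpha_{j+1}^2$. Summing gives
$$\sum_{j=1}^t\alpha_j^2=\beta_t+\sum_{j<t}c_j^2\beta_j\le1+\Gamma. \tag{8}$$

*Step 4: the trace inequality.* The matrix $S=(M+M^T)/2$ is a compression of
$$\tfrac12(U+U^T)=\tfrac12U^T(T+T^T)U.$$
So $S$ has at most $k$ negative eigenvalues, and each is at least $-1$.

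Let $Z$ be the $t\times t$ tridiagonal matrix with diagonal entries $2$ and off-diagonal entries $-1$. Since $0\preceq Z\preceq4I$, we have $\operatorname{tr}(ZM)=\operatorname{tr}(ZS)\ge-4k$. Using (6), (7), the inequality $2|\alpha c|\le\alpha^2+c^2$, and then (8),
$$\begin{aligned}-4k&\le2\sum_{j\le t}M_{jj}-\sum_{j<t}(M_{j+1,j}+M_{j,j+1})\\&\le-\frac{t-1}\chi+\Gamma+2\sum_{j\le t}|\alpha_jc_j|+\sum_{j<t}\big(|\alpha_jc_{j+1}|+|\alpha_{j+1}c_j|\big)\\&\le-\frac{t-1}\chi+3\Gamma+2\sum_{j\le t}\alpha_j^2\\&\le-\frac{t-1}\chi+2+5\Gamma.\end{aligned}$$
Combining this with (5) proves the theorem. ∎

**Proof of Corollary 4.2.** The second factor in (2) has the same singular values as $H$. The first factor is the identity if $h=0$. In general $h\|A\|\le2$, so this factor and its inverse have norm at most $1+\sqrt2$. Since $(1+\sqrt2)^2<6$, the stated values of $\chi$ are valid.

For $w=(x,y)$, put $\tilde x=x+\frac h2Ay$. Expanding (2) gives
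$$w^TTw=\tilde x^TB\tilde x+y^TCy+h\,(Ay)^T\big(I-\tfrac h4B\big)(Ay).$$
The last two terms are nonnegative, because $C\succ0$ and $h\|B\|\le2$. The first is nonnegative on a subspace of codimension at most $k$. So $T+T^T$ has at most $k$ negative eigenvalues. ∎

### B.3 Proofs of the lower bounds

**Proof of Lemma 3.1.** For a scalar game, (2) gives
$$\operatorname{tr}T=b+c+ha^2,\qquad\det T=bc+a^2.$$
We choose the coefficients so that these equal $2\operatorname{Re}\lambda$ and $|\lambda|^2$. Then $b+a^2/c>0$ whenever $c>0$.

Suppose $\lambda\in\mathcal C_{\rm out}$. Take $c=b$ and $a^2=|\lambda|^2-b^2$, where
$$b=\operatorname{Re}\lambda\ \text{ if }h=0,\qquad b=\frac{1-|1-h\lambda|}{h}\ \text{ if }h>0.$$
Since $hR\le1$,
$$1-h\operatorname{Re}\lambda\le|1-h\lambda|\le(1-hR)+h(R-\tfrac12)=1-\tfrac h2.$$
So $\frac12\le b\le\operatorname{Re}\lambda$ in both cases, and $a$ is real. The trace condition is immediate for $h=0$. For $h>0$ it follows by expanding $(1-hb)^2=|1-h\lambda|^2$. Finally, $H^2=|\lambda|^2I$ and $\frac12\le|\lambda|\le2R-\frac12$.

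For the remaining $\lambda\in\mathcal C_{\rm in}$, take
$$c=1,\qquad b=1-a^2,\qquad a^2=\frac{2-2\operatorname{Re}\lambda}{1-h}\le\frac{16}3.$$
The trace and determinant of $T$ are as required. The Hessian has determinant $-1$ and trace $-a^2$. Its singular values are therefore $\sigma\ge1$ and $1/\sigma$, with $\sigma-1/\sigma=a^2$. This gives $\sigma<6$, so both lie in $(\mu,L)$.

For property 1, put $N=T_\lambda-(\operatorname{Re}\lambda)I$. It has trace zero and satisfies $N^2=-(\operatorname{Im}\lambda)^2I$. Hence $P(T_\lambda)$ equals $\operatorname{Re}P(\lambda)\,I$ plus a real multiple of $N$. A quadratic form with trace zero vanishes at some unit vector, which we take as $e_\lambda$.

For property 2, the vector $P(T_\lambda\oplus T_\lambda)\hat e_\lambda$ consists of the real and imaginary parts of $P(\lambda)v$. ∎

The next lemma is a finite form of Pólya's criterion.

**Lemma B.1.** Let $m_0,\dots,m_t$, with $t\ge1$, be nonnegative, nonincreasing and convex. There are at most $t+1$ points $\zeta_i$ on the unit circle and weights $\omega_i>0$ such that
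$$m_l=\sum_i\omega_i\operatorname{Re}\zeta_i^l\qquad(0\le l\le t).$$

*Proof.* Continue the sequence with its last slope, replacing negative values by $0$. The result is convex, nonincreasing and eventually constant. It is therefore a finite nonnegative combination of the constant sequence $1$ and the sequences $(1-l/N)_+$, for integers $N\ge1$.

The constant sequence is represented by $\zeta=1$. The sequence $(1-l/N)_+$ consists of the Fourier coefficients of the nonnegative Fejér kernel. Sampling that kernel at more than $N+t$ equally spaced points represents these coefficients for $l\le t$. Carathéodory's theorem for cones reduces the number of points to $t+1$. ∎

**Proof of Lemma 3.2.** Let $n=2k+1$ and $\zeta=e^{2\pi\mathrm i/n}$. For a real polynomial $P=\sum_iP_iz^i$, define
$$\Lambda(P)=P(0)-\frac2n\sum_{j=1}^k\operatorname{Re}P(\zeta^j).$$
Averaging $P$ over the $n$th roots of unity shows that
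$$\Lambda(P)=\frac{P(1)}n-\sum_{i\ge1}P_{in}. \tag{9}$$
We will represent $\Lambda$, in degrees at most $t$, by positive weights on $\mathcal C_{\rm out}$.

The map $\psi(z)=(R-z)/(R-\frac12)$ sends $\mathcal C_{\rm out}$ onto the unit circle. Put $m_l=\Lambda(\psi^l)$. The hypotheses of Lemma B.1 hold if
$$\Lambda\big(\psi^l(1-\psi)^j\big)\ge0\qquad(0\le l\le t,\ j=0,1,2).$$
The polynomial $\psi^l(1-\psi)^j$ is a positive multiple of
$$Q(z)=(1-z/R)^l(2z-1)^j.$$

We have $l/R\le k/40$ and $R\ge4$, so
$$Q(1)\ge e^{-4l/(3R)}\ge e^{-k/30}.$$
The coefficients of $Q$ are bounded in absolute value by those of $e^{kz/40}(1+2z)^2$. Evaluating this series at $z=40$ gives
$$\sum_{i\ge n}|Q_i|\le40^{-(2k+1)}\,e^k\,81^2\le165\,(e/1600)^k.$$
Since $1600\,e^{-31/30}>560$, it follows that
$$\frac{n\sum_{i\ge n}|Q_i|}{Q(1)}\le\frac{165\,(2k+1)}{560^k}<1\qquad(k\ge1).$$
By (9), $\Lambda(Q)>0$.

Lemma B.1 now gives nodes $\lambda_i=\psi^{-1}(\zeta_i)\in\mathcal C_{\rm out}$ with $\Lambda(\psi^l)=\sum_i\omega_i\operatorname{Re}\psi(\lambda_i)^l$ for $l\le t$. The powers $\psi^0,\dots,\psi^t$ span the real polynomials of degree at most $t$. Adding the nodes $\zeta,\dots,\zeta^k$, each with weight $2/n$, therefore gives (4). Carathéodory's theorem selects at most $t+1$ of these nodes, with new positive weights. ∎

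**Proof of Theorem 4.3.** (a) Take the direct sum of the scalar games at the nodes of Lemma 3.2. By Lemma 3.1 it belongs to $\mathcal G(\mu,L,k)$. Let $e=(\sqrt{\omega_i}\,e_{\lambda_i})_i$. By property 1 and (4), $e^TP(T)e=P(0)$ for every real polynomial of degree at most $t$. Taking $P=z^j$ gives $\|e\|=1$ and the stated orthogonality. Cauchy–Schwarz gives $\|P(T)e\|\ge1$ on $\mathcal P_t$.

(b) Put $\delta=1/\psi(0)=1-6/\kappa$. Apply Lemma B.1 to $m_l=\delta^l$, so that $\sum_i\omega_i=1$. Let $\lambda_i=\psi^{-1}(\zeta_i)\in\mathcal C_{\rm out}$. Take two copies of each corresponding scalar game, and let $e=(\sqrt{\omega_i}\,\hat e_{\lambda_i})_i$.

Write $P\in\mathcal P_t$ as $\sum_{l\le t}\pi_l\psi^l$, and define $P^*(\zeta)=\sum_{l\le t}\pi_l\zeta^{t-l}$. The coefficients are real, so $|P^*(\zeta_i)|=|P(\lambda_i)|$. Also $P^*(\delta)=\delta^tP(0)=\delta^t$. Hence
$$\|P(T)e\|^2=\sum_i\omega_i|P^*(\zeta_i)|^2\ge\Big(\sum_i\omega_i\operatorname{Re}P^*(\zeta_i)\Big)^2=P^*(\delta)^2=\delta^{2t}.\qquad∎$$

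**Proof of Corollary 4.4.** The upper bound follows from Corollary 4.2 and the termination of GMRES within $d$ steps.

For the lower bound, at least one iteration is needed. By Theorem 4.3, $t$ iterations are insufficient in each of the following cases:

- $t\le\min\{(d-2)/2,\ \kappa k/480\}$;
- $t\le(d-4)/4$ and $(1-6/\kappa)^t>\varepsilon$.

Since $1-6/\kappa\ge e^{-7/\kappa}$ for $\kappa\ge48$, these give the claimed order. ∎

### B.4 Proof of Theorem 4.5

**(a)** The contraction factor follows by substituting $t=p$ in Theorem 4.1. With finite termination, this gives $p_*=O(\min\{d,\kappa k\})$ for $k\ge1$.

Conversely, suppose $p\le\min\{(d-2)/2,\ \kappa k/480\}$. Use Theorem 4.3(a) with $t=p$ and $r_0=e$. Every cycle returns its own starting point.

Now let $k=0$, so that $T+T^T\succeq0$. If a unit vector $r$ satisfies $r^TTr=0$, then $T^Tr=-Tr$. Hence $r^TT^2r=-\|Tr\|^2\ne0$. It follows that $\min_{P\in\mathcal P_2}\|P(T)r\|<1$ for every unit $r$. This minimum is upper semicontinuous in $r$, so its maximum on the sphere is below $1$.

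**(b)** Take $T_*$ and $e$ from Theorem 4.3(a) with $t=2p$. All nearby games belong to $\mathcal G(\mu,L,k)$, because the singular values lie in $(\mu,L)$ and all but at most $k$ eigenvalues of $B$ are at least $\frac12$.

As in the proof of Theorem 4.1, the vectors $T_*e,\dots,T_*^pe$ are independent. For $(T,r)$ near $(T_*,e)$, let
$$K=[Tr,\dots,T^pr]=Q(r)Y(r)$$
be the Gram–Schmidt factorization. Define the smooth function
$$\xi(r)=Q(r)^Tr=Y(r)^{-T}\,(r^TT^jr)_{j=1}^p.$$
By Section 2.3, one cycle of either form replaces $r$ by $r'=r-Q(r)\delta$. Here $\delta$ is $\xi(r)$ with some final coordinates, possibly none, set to zero.

At $(T_*,e)$ we have $\xi=0$. For $i,j\le p$, the derivative of $r^TT_*^jr$ at $e$ in the direction $T_*^ie$ is
$$(T_*^ie)^TT_*^je+e^TT_*^{i+j}e=(K^TK)_{ji}.$$
Thus $D\xi\,K=Y^{-T}K^TK=Y$ at this point, which means $D\xi\,Q=I$.

By continuity, there is $0<\varrho\le\frac14$ such that
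$$\|D\xi(\tilde r)\,Q(r)-I\|_{\ell_1\to\ell_1}\le\tfrac12$$
whenever $r$ and $\tilde r$ are within $\varrho$ of $e$ and $T$ is sufficiently close to $T_*$.

Put $\Phi(r)=\|r-e\|+2\|\xi(r)\|_1$, and suppose $\Phi(r)<\varrho$. Since $\|r'-r\|\le\|\delta\|_1\le\|\xi(r)\|_1$, the segment from $r$ to $r'$ stays within $\varrho$ of $e$. Integrating $D\xi$ along it gives
$$\|\xi(r')\|_1\le\|\xi(r)-\delta\|_1+\tfrac12\|\delta\|_1=\|\xi(r)\|_1-\tfrac12\|\delta\|_1.$$
Hence $\Phi(r')\le\Phi(r)$.

The condition $\Phi<\varrho$ is therefore preserved by every cycle. It is open in the game and the start, and it holds at $(T_*,e)$. Under it, all restart residuals have norm in $(\frac34,\frac54)$, which proves the claim.

**(c)** Apply Lemma 3.2 with $t=p+1$ and with $\lfloor k/2\rfloor$ in place of $k$. No nonzero real polynomial of degree at most $t$ vanishes at all the nodes. Otherwise, dividing it by a power of $z$ would contradict (4).

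Let $\phi(z)=1-\eta z$. By the preceding remark, the minimum
$$\rho=\min_{P\in\mathcal P_p}\max_i|\phi(\lambda_i)P(\lambda_i)|$$
is attained, say at $P_*$. The polynomial $F=\phi P_*$ belongs to $\mathcal P_t$ and is not constant. By (4),
$$\rho^2\ge\sum_i\omega_i|F(\lambda_i)|^2=1+\sum_i\omega_i|F(\lambda_i)-1|^2>1.$$

Apply the first-order optimality condition to the maximum of the convex quadratics $P\mapsto|\phi(\lambda_i)P(\lambda_i)|^2$. It gives weights $\nu_i\ge0$ with sum $1$, supported where $|F(\lambda_i)|=\rho$, such that $P_*$ minimizes
$$\sum_i\tilde\nu_i|P(\lambda_i)|^2\quad\text{over }\mathcal P_p,\qquad\text{where }\tilde\nu_i=\nu_i|\phi(\lambda_i)|^2.$$
Here $\tilde\nu_i>0$ whenever $\nu_i>0$, because $F(\lambda_i)\ne0$ at those nodes.

Take two copies of each scalar game. The resulting game belongs to $\mathcal G(\mu,L,k)$. Start from the residual $r_0=(\sqrt{\tilde\nu_i}\,\hat e_{\lambda_i})_i$. By property 2 of Lemma 3.1, GMRES produces the residual $P_*(T)r_0$. The GDA step turns it into $F(T)r_0$.

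In each block with positive weight, this multiplies the underlying complex eigenvector by $F(\lambda_i)$, which has modulus $\rho$. The new residual is thus $\rho$ times a vector of the same form as $r_0$, built from other unit eigenvectors. Property 2 holds for every unit eigenvector, so the argument repeats in every cycle. ∎

### B.5 Proof of Theorem 4.6

The upper bound follows from Theorem 4.1.

For the lower bound, let $(T_0,e)$ be a simultaneous instance from Theorem 4.3 such that
$$\gamma:=\min_{P\in\mathcal P_t}\|P(T_0)e\|>\varepsilon.$$
We can choose $t\ge2$ with $t=\Omega(\kappa(k+\log(1/\varepsilon)))$. We show that $t-1$ queries do not suffice.

Let $\Delta$ be a diagonal matrix with $t+1$ distinct entries in $[1,2]$. For a large integer $N$, set
$$M=T_0\oplus(I_N\otimes\Delta),\qquad b_0=e\oplus0.$$
This adds strongly convex $x$-coordinates to the game and keeps it in $\mathcal G(\mu,L,k)$. Present the algorithm with $T=OMO^T$ and $b=Ob_0$, where $O$ is a Haar-distributed orthogonal matrix. Fix the algorithm's random seed. Let $v_1,\dots,v_{t-1}$ be its queries and $v_t$ its output.

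*Step 1: simulation.* We construct independent standard Gaussian vectors $z_1,\dots,z_t$ such that
$$O^Tv_j\in\operatorname{span}\{M^lb_0,\ M^lz_i:\ 0\le l<j,\ i\le j\}. \tag{10}$$

Before step $j$, we have revealed the subspace $S_j=\operatorname{span}\{b,\ v_i,\ Tv_i:i<j\}$, the restriction of $O^T$ to $S_j$, and $z_1,\dots,z_{j-1}$. Conditional on this information, $O$ is uniform among the orthogonal matrices with that restriction. This holds initially. It is preserved when we reveal the image under $O$ or $O^T$ of an already determined vector, or use independent auxiliary randomness.

If $v_j\in S_j$, draw $z_j$ independently. Otherwise, let $v$ be the normalized component of $v_j$ orthogonal to $S_j$, and reveal $O^Tv$. This vector is uniform on the unit sphere of $(O^TS_j)^\perp$. Multiply it by an independent Gaussian length for that subspace, and add an independent standard Gaussian in $O^TS_j$. The result $z_j$ is a standard Gaussian independent of the past.

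In both cases $O^Tv_j\in O^TS_j+\operatorname{span}\{z_j\}$. We then reveal $Tv_j=O(MO^Tv_j)$. Induction gives (10).

*Step 2: the extra directions do not help.* By (10),
$$O^T(b-Tv_t)=P(M)b_0+z$$
for some $P\in\mathcal P_t$ and some $z$ in $\mathcal Z=\operatorname{span}\{M^lz_i:0\le l\le t,\ i\le t\}$.

As $N\to\infty$, the Gram matrix of the vectors $N^{-1/2}M^lz_i$ converges in probability to
$$I_t\otimes(\operatorname{tr}\Delta^{l+l'})_{l,l'=0}^t.$$
This limit is positive definite, because $\Delta$ has $t+1$ distinct entries. Meanwhile, the components of those vectors in the block of $T_0$ tend to zero in probability.

Fix $0<\delta<1$. For large $N$, with probability above $1/2$, every $z\in\mathcal Z$ therefore has a component of norm at most $\delta\|z\|$ in that block. The required $N$ does not depend on the algorithm or its seed.

On this event, the vector $a=P(M)b_0$, which lies in the block of $T_0$, satisfies
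$$\|a+z\|^2\ge\|a\|^2-2\delta\|a\|\|z\|+\|z\|^2\ge(1-\delta^2)\|a\|^2\ge(1-\delta^2)\gamma^2.$$
For small $\delta$ this exceeds $\varepsilon^2$. The algorithm thus fails with probability above $1/2$ on the random instance, and hence on some fixed instance. ∎
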